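\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pbf}{\mathbf{P}}
\newcommand{\Ebf}{\mathbf{E}}
\newcommand{\al}{\alpha}
\newcommand{\ep}{\varepsilon}
\newcommand{\ga}{\gamma}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Time Horizons for Quenched Diffusion Approximations]{Time Horizons for Quenched Diffusion Approximations of Supercritical $\mathrm{Cox}/G/\infty$ Queues with Heavy-Tailed Service}
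\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Infinite server queue, random environment, quenched limit, heavy tails.}
\subjclass[2020]{60K25, 60K37, 60F17, 60G55}

\begin{document}

\begin{abstract}
Consider an infinite server queue with arrival intensity $\ep^{-\beta}\psi(Z_{t/\ep})$, where $\psi$ is bounded, and with i.i.d.\ service times whose tail is asymptotic to $t^{-\al}$, $0<\al<1$, and whose density is $O((1+t)^{-1-\al})$. On bounded time intervals, a quenched functional central limit theorem (FCLT) is known for $\beta<1$. We ask how long the queue must run for such a theorem to hold when $\beta$ is larger. Put $K=\ep^{1-\beta}$. For every environment obeying an invariance principle, a quenched FCLT on $[0,T]$ with nonrandom centering, scaling and limit law forces $T\gg K^{1/\min(\al,1-\al)}$. For $\beta\ge1$ and $\al\ne1/2$, each such horizon is achieved by a suitable stationary environment. For $\beta>1$ and a nondegenerate finite Markov environment, the exact threshold is $(K\log\log K)^{1/\al}$, $K^2\log^4K$ or $(K\log K)^{1/(1-\al)}$, according as $\al$ is below, at or above $1/2$. At this threshold, for $\al\ge1/2$, the graph of the rescaled queue converges in quenched law to a band of explicit width around a Gaussian path. Finally, for suitable parameters we give a reversible Markov environment in which the quenched FCLT fails, holds, fails and holds again as the horizon grows.
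\end{abstract}

\maketitle

\section{Introduction}

A queue fed by a Cox process has two sources of noise. One is the environment that sets the arrival intensity. The other is the randomness of arrivals and services once the intensity is given. A quenched diffusion approximation says that the first source can be ignored: one Gaussian model, chosen without seeing the environment, describes the queue for almost every realization of it.

Liu, Honnappa, Tindel and Yip \cite{LHTY} studied this question on bounded time intervals, for infinite server queues with intensity $\ep^{-\beta}\lambda(t)\psi(Z_{t/\ep})$. They proved a quenched FCLT in the subcritical regime $\beta<1$. They argued that none exists in the supercritical regime $\beta>1$, and left $\beta=1$ open. For service times with tail index $\al<1$, they also reported that the variance due to the environment grows like $t^{3-2\al}$, against $t^{1-\al}$ for the other source. This suggests that the range $\beta<1$ cannot be enlarged by letting the queue run longer.

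In fact it can. The exponent $3-2\al$ comes from a slip in an integration by parts (Remark~\ref{rem:variance}). With infinite mean service times the queue eventually forgets its environment, however large $\beta$ is, provided the environment mixes well enough. The subject of this paper is how long that takes.

Throughout, $\lambda\equiv1$ and the service times are i.i.d., with tail $\sim t^{-\al}$, $0<\al<1$, and a matching upper bound on the density. The queue is observed on $[0,T]$, where $T=T(\ep)$, and we put $K=\ep^{1-\beta}$. The results are as follows.

\begin{enumerate}[leftmargin=*]
\item \emph{A lower bound for all environments.} Under the ergodicity and invariance principle hypotheses of \cite{LHTY}, a quenched FCLT with nonrandom centering, scaling and limit law requires $T\gg K^{1/\min(\al,1-\al)}$.

\item \emph{The bound is optimal.} Let $\beta\ge1$ and $\al\ne1/2$. For every horizon satisfying the bound, we construct a stationary environment that obeys those hypotheses and for which the quenched FCLT holds.

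\item \emph{The exact threshold for Markov environments.} Let $\beta>1$, and let $Z$ be a finite irreducible chain with $\psi$ nonconstant, or any environment with a sufficiently accurate Brownian coupling. The threshold is then larger by the logarithmic factors in Table~\ref{tab}. At the threshold, for $\al\ge1/2$, the graph of the queue converges to a band around a Gaussian path. The annealed finite dimensional limits do not see the band, but the peak load rises by a deterministic amount that we compute.

\item \emph{The cost of slow mixing.} For $T=\ep^{-\ga}$ and a Brownian coupling with error $O(x^\theta)$, $\theta<1/2$, we find the range of $\beta$ in which the quenched FCLT is guaranteed. A reversible Markov chain shows that this range is sharp, up to its endpoint. For that chain the approximation can be lost, and later regained, as $\ga$ increases.
\end{enumerate}

\begin{table}[h]
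\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
Tail index & Lower bound & Threshold $T_*$, finite chains & At $T=T_*$\\
\hline
$0<\al<1/2$ & $K^{1/\al}$ (optimal) & $(K\log\log K)^{1/\al}$ & no FCLT\\
$\al=1/2$ & $K^2$ & $K^2\log^4K$ & band\\
$1/2<\al<1$ & $K^{1/(1-\al)}$ (optimal) & $(K\log K)^{1/(1-\al)}$ & band\\
\hline
\end{tabular}
\medskip
\caption{Horizons needed for a quenched FCLT when $\beta>1$.}\label{tab}
\end{table}

The lower bound combines a comparison of two independent environments with a maximum principle for the operator that maps cumulative intensity to mean queue length. The optimal environment is a randomly shifted Haar series with truncated coefficients. It obeys Donsker's theorem, yet its integral is arbitrarily close to being $1/2$-H\"older for every realization. The logarithms in Table~\ref{tab} come from Gaussian extremes, and at $\al=1/2$ the Gaussian field involved is logarithmically correlated.

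\subsection{Literature Survey}
The closest work is \cite{LHTY}, which builds on the homogenization theorem of \cite{LHTY0}. Under the annealed measure, the competition between the two sources of noise is well understood for Markov-modulated and related queues \cite{ABMTD,BDM,HvLM}; see \cite{PW} for general arrival processes. The functional limits in those papers are on bounded time intervals.

Our Gaussian limit was found by Resnick and Rootz\'en \cite{RR}, for a fixed Poisson input observed over a long time. Mikosch and Resnick \cite{MR} and Iksanov, Jedidi and Bouzeffour \cite{IJB} extended it to a fixed renewal input. In \cite{IJB}, a strong approximation is used to replace a random centering by a nonrandom one, assuming interarrival moments of order above $2/(1-\al)$. We borrow this idea in Lemma~\ref{lem:error}. The special role of the index $1/2$ is familiar from renewal shot noise \cite{IMM,IKM}. In these papers the input is not accelerated, so no threshold for the horizon arises. Joint limits in rate and horizon have been studied for cumulative Poisson traffic \cite{MRRS}, without a random environment. A perturbation that is invisible in finite dimensional limits but changes the maximum occurs, in another model, in \cite{Wang}. We know of no earlier bound, upper or lower, on the horizon needed for a quenched FCLT when $\beta>1$.

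\smallskip
\paragraph{\bf Notations}
We write $\|y\|_t=\sup_{[0,t]}|y|$ and $\bar\al=\min(\al,1-\al)$. The constants implicit in $\lesssim$, $\gtrsim$ and $\asymp$ do not depend on $\ep$. In almost sure statements they may depend on the realization, and $\ep$ is taken small. The relation $A\gg B$ means $A/B\to\infty$.

\section{Settings and Results}

The law of the environment is $\Pbf$, with expectation $\Ebf$. The quenched probability is $\PP_Z=\PP(\,\cdot\mid Z)$, and $\PP$ is the annealed one. Weak convergence under these two measures is written $\Longrightarrow_{\PP_Z}$ and $\Longrightarrow_{\PP}$. For processes it refers to the Skorokhod space $D[0,1]$.

\subsection{Assumptions}
Fix $\beta>0$. For $\ep\in(0,1]$ put
\[
n=\ep^{-\beta},\qquad K=n\ep .
\]
Given $Z$, jobs arrive as a Poisson process with intensity $n\psi(Z_{t/\ep})$. The system starts empty, and $N^\ep(t)$ is the right continuous number of jobs in service. The next two hypotheses are in force throughout.

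\begin{hypothesis}[Environment]\label{h:env}
The process $Z$ is c\`adl\`ag with values in $\R^d$, and $\psi$ is positive, bounded and Lipschitz. Moreover:
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item There is a probability measure $\pi$ such that, for each bounded Lipschitz $\varphi$ and each $\kappa<1/2$, almost surely $\int_0^x\varphi(Z_y)\dd y=x\pi(\varphi)+O(x^{1-\kappa})$ as $x\to\infty$.
\item Let $\bar\psi=\pi(\psi)$ and $S(x)=\int_0^x(\psi(Z_y)-\bar\psi)\dd y$. As $x\to\infty$, the process $x^{-1/2}S(x\,\cdot)$ converges in law to $\sigma$ times a Brownian motion, with $\sigma>0$.
\end{enumerate}
\end{hypothesis}

These correspond to Hypotheses 2.1 and 2.8 of \cite{LHTY}.

\begin{hypothesis}[Service times]\label{h:serv}
The service times are i.i.d.\ and independent of the environment and the arrivals. For some $\al\in(0,1)$, their tail satisfies $\bar F(t)\sim t^{-\al}$ as $t\to\infty$, and they have a density $\ell(t)\lesssim(1+t)^{-1-\al}$.
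\end{hypothesis}

An example is $\bar F(t)=(1+t)^{-\al}$. Set
\[
\Lambda(t)=\int_0^t\bar F(r)\dd r\asymp\min(t,t^{1-\al}),\qquad v(t)=\int_0^t\bar F(r)^2\dd r .
\]
Then $\Lambda(t)\sim t^{1-\al}/(1-\al)$. Also $v(t)\sim\log t$ if $\al=1/2$, and $v(\infty)<\infty$ if $\al>1/2$.

The third hypothesis is used only in Section~\ref{s:strong}.

\begin{hypothesis}[Strong approximation]\label{h:strong}
For some $\theta\in(0,1/2)$, the environment can be coupled with a standard Brownian motion $W$ so that $S(x)-\sigma W(x)=O(x^\theta)$ almost surely as $x\to\infty$.
\end{hypothesis}

\begin{remark}\label{rem:markov}
We use the following theorem of Bashtova and Shashkin \cite[Theorem 1]{BS}. Suppose the increments of a real process $A$ split into i.i.d.\ cycles. Suppose that the length $\tau_1$ of a cycle, and the largest displacement of $A$ within it, have finite moments of order $p>2$. Then there is a coupling with
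\[
A(x)=\varkappa x+\sigma_AW(x)+o(x^{1/p})\quad\text{almost surely},
\]
where $\varkappa=\Ebf A(\tau_1)/\Ebf\tau_1$ and $\sigma_A^2=\operatorname{Var}(A(\tau_1)-\varkappa\tau_1)/\Ebf\tau_1$. A finite initial delay, independent of the cycles, is handled by prefixing an independent Brownian piece to $W$.

Hence an irreducible continuous time Markov chain whose return time has a finite moment of order $1/\theta>2$ satisfies Hypotheses~\ref{h:env} and~\ref{h:strong}, provided $\psi$ is not constant on its state space. (To see that $\sigma>0$, condition on the jump chain.) For a finite chain, every $\theta$ works.
\end{remark}

\subsection{Regimes for the rescaled queue}
A \emph{horizon} is a deterministic function $T=T(\ep)\ge1$. It covers the interval $[0,L]$ of environment time, where $L=T/\ep$. For $u\in[0,1]$ define
\[
G^\ep(u)=\frac{N^\ep(Tu)-n\bar\psi\Lambda(Tu)}{a},\qquad a=\sqrt{n\bar\psi\Lambda(T)} .
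\]
The candidate limit is the continuous centered Gaussian process $V$ of \cite{RR}, with
\[
\E[V(u)V(u')]=(u')^{1-\al}-(u'-u)^{1-\al},\qquad u\le u' .
\]
Our positive results state that $G^\ep\Longrightarrow_{\PP_Z}V$. Our negative results exclude every other nonrandom normalization as well.

\begin{definition}\label{def}
A horizon $T$ is \emph{admissible} if there are nonrandom $b_\ep>0$ and $c_\ep\in D[0,1]$, and a nonrandom law $Q$ on $C[0,1]$ other than a point mass, such that $\Pbf$-almost surely
\[
\big(N^\ep(T\,\cdot)-c_\ep\big)/b_\ep\Longrightarrow_{\PP_Z}Q\qquad\text{as }\ep\to0 .
\]
\end{definition}

For continuous $y$ with $y(0)=0$, let
\begin{equation}\label{Phi}
\Phi y(t)=\int_0^\infty\big(y(t)-y((t-r)_+)\big)\ell(r)\dd r=y(t)-\int_0^ty(t-r)\ell(r)\dd r .
\end{equation}
If $y$ is Lipschitz or Brownian, integration by parts gives $\Phi y(t)=\int_0^t\bar F(t-s)\dd y(s)$. Put $S^\ep(t)=\ep S(t/\ep)$. Under $\PP_Z$, the pairs (arrival time, service time) form a Poisson random measure. So $N^\ep(t)$ is Poisson with mean $m^\ep(t)=n\bar\psi\Lambda(t)+n\Phi S^\ep(t)$. As in \cite{LHTY}, we split $G^\ep=G_1^\ep+G_2^\ep$, where
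\[
G_1^\ep(u)=\frac{N^\ep(Tu)-m^\ep(Tu)}{a},\qquad G_2^\ep(u)=\frac na\,\Phi S^\ep(Tu).
\]
The second term is a function of $Z$ alone. We shall often use
\begin{equation}\label{basic}
\E_Z[G_1^\ep(u)^2]\le\frac{\sup\psi}{\bar\psi},\qquad \frac{n^2\ep}{a^2}=\frac{K}{\bar\psi\Lambda(T)}\asymp\frac K{T^{1-\al}} .
\end{equation}

If $S$ were exactly $\sigma W$, the variance of $G_2^\ep(1)$ would be of order $Kv(T)/T^{1-\al}$. Up to a logarithm this is $K/T^{\bar\al}$, which explains the powers of $K$ in Table~\ref{tab}.

\begin{remark}\label{rem:variance}
In the 2021 arXiv version of \cite{LHTY}, the supercritical annealed limit is obtained as a multiple of $h(t,t)W(t)-\int_0^t\partial_sh(s,t)W(s)\dd s$, where $h(s,t)=\lambda(s)\bar F_s(t-s)$. Step 3 of the proof of Proposition 4.7 there identifies this with $\int_0^th(s,t)W(s)\dd s$. It equals $\int_0^th(s,t)\dd W(s)$, in line with \cite{PW}. In our setting the variance is therefore $\sigma^2v(t)$. This is of order $t^{1-2\al}$, $\log t$ or $1$, so the limit is not superdiffusive.
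\end{remark}

\subsection{Outline of Main Results}
\begin{enumerate}[leftmargin=*]
\item General environments (Section~\ref{s:general})
\begin{enumerate}
\item Lower bound on admissible horizons: Theorem~\ref{thm:lower}
\item Optimality of the bound for $\al\neq1/2$: Theorem~\ref{thm:haar}
\end{enumerate}
\item Environments with a strong approximation (Section~\ref{s:strong})
\begin{enumerate}
\item Exact threshold for $\beta>1$ and small $\theta$: Theorem~\ref{thm:exact}
\item Limit at the threshold for $\al\ge1/2$: Theorem~\ref{thm:band}
\item Dependence on $\theta$ for polynomial horizons: Theorem~\ref{thm:trap}
\end{enumerate}
\end{enumerate}

\section{Quenched Analysis: General Environments}\label{s:general}

\subsection{Reduction to the quenched mean}
The term $G_1^\ep$ converges for every $\beta$. The next statement is a version of the theorem of \cite{RR} for an oscillating intensity. It is proved in Appendix~\ref{app:poisson}.

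\begin{proposition}\label{prop:poisson}
Let $T\to\infty$. For each realization of $Z$ with $S(x)=o(x)$, we have $G_1^\ep\Longrightarrow_{\PP_Z}V$. If in addition $\|G_2^\ep\|_1\to0$, then $G^\ep\Longrightarrow_{\PP_Z}V$.
\end{proposition}

Here $\|\cdot\|_1$ is the supremum norm on $[0,1]$. For the converse direction, let $\tilde Z$ be an independent copy of $Z$. A tilde marks the objects built from it.

\begin{lemma}[Two environments]\label{lem:two}
If $T$ is admissible, then $\|G_2^\ep-\tilde G_2^\ep\|_1\to0$ almost surely.
\end{lemma}

\begin{proof}
Fix two realizations for which the convergence in Definition~\ref{def} holds. Let $Y^\ep=(N^\ep(T\,\cdot)-c_\ep)/b_\ep$, and let $Y$ have law $Q$.

First, $\limsup b_\ep/a<\infty$. Otherwise, by \eqref{basic}, the quenched variance of every $Y^\ep(u)$ would tend to $0$ along a subsequence, and $Q$ would be a point mass.

Now take any $\ep_k\to0$ and $u_k\in[0,1]$. Pass to a subsequence along which $u_k\to u$ and $b_\ep/a\to\rho$. Along it,
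\[
G_1^\ep(u_k)+G_2^\ep(u_k)+d_k=\frac{b_\ep}{a}Y^\ep(u_k)\Longrightarrow_{\PP_Z}\rho Y(u),
\]
where the numbers $d_k$ do not depend on the environment. The first term on the left is centered and bounded in $L^2(\PP_Z)$. Hence the constants $G_2^\ep(u_k)+d_k$ are bounded, the left side is uniformly integrable, and $G_2^\ep(u_k)+d_k\to\E[\rho Y(u)]$. The same holds for $\tilde Z$, so $G_2^\ep(u_k)-\tilde G_2^\ep(u_k)\to0$. The sequences were arbitrary, so the convergence is uniform.
\end{proof}

\begin{lemma}[Maximum principle]\label{lem:max}
Let $y$ be continuous with $y(0)=0$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item For all $t\geq 0$, we have $\|\Phi y\|_t\ge\bar F(t)\|y\|_t$.
\item If $|y(t)-y(t-r)|\le\mu(r)$ for $0\le r\le t\le T$, with $\mu$ nondecreasing, then $\|\Phi y\|_T\le\int_0^\infty\mu(r\wedge T)\ell(r)\dd r$.
\end{enumerate}
\end{lemma}

\begin{proof}
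Let $s$ maximize $|y|$ on $[0,t]$. The second expression in \eqref{Phi} gives
\[
|\Phi y(s)|\ge\|y\|_t\Big(1-\int_0^s\ell(r)\dd r\Big)\ge\bar F(t)\|y\|_t .
\]
Part (ii) follows from the first expression in \eqref{Phi}.
\end{proof}

\subsection{The lower bound}

\begin{theorem}[Lower bound]\label{thm:lower}
Under Hypotheses~\ref{h:env} and~\ref{h:serv}, every admissible horizon satisfies
\begin{equation}\label{nec}
K/T^{\bar\al}\longrightarrow0 .
\end{equation}
\end{theorem}

\begin{proof}
Let $t=t(\ep)\in[1,T]$. By Lemma~\ref{lem:max}(i),
\[
\|G_2^\ep-\tilde G_2^\ep\|_1\ge\frac na\,\bar F(t)\sqrt{\ep t}\cdot\frac{|S(t/\ep)-\tilde S(t/\ep)|}{\sqrt{t/\ep}} .
\]
The left side tends to $0$ by Lemma~\ref{lem:two}. The last fraction converges in law to $|\mathcal N(0,2\sigma^2)|$. So the deterministic factor tends to $0$. By \eqref{basic}, this means $Kt^{1-2\al}/T^{1-\al}\to0$. The choices $t=1$ and $t=T$ give \eqref{nec}.
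\end{proof}

\begin{remark}
For $\beta=1$, no bounded horizon is admissible. Thus the critical quenched limit conjectured in \cite{LHTY} cannot hold in the sense of Definition~\ref{def}.

The infinite mean is essential for anything beyond $\beta<1$. The two lemmas hold for any service density. If the mean is finite, then $a^2\asymp n$, and the same proof with a fixed $t\in(0,1]$ such that $\bar F(t)>0$ gives $K\to0$. In that case no horizon at all is admissible when $\beta\ge1$.
\end{remark}

\subsection{An environment attaining the bound}
One might expect the law of the iterated logarithm to force extra factors in \eqref{nec}. Hypothesis~\ref{h:env} does not force them, even for stationary environments.

\begin{theorem}[Optimality]\label{thm:haar}
Let $\beta\ge1$, and assume Hypothesis~\ref{h:serv} with $\al\ne1/2$. For every horizon satisfying \eqref{nec}, there are a bounded stationary real process $Z$ and a function $\psi$ satisfying Hypothesis~\ref{h:env}, such that $G^\ep\Longrightarrow_{\PP_Z}V$ for every realization of $Z$.
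\end{theorem}

\begin{proof}
We truncate the L\'evy--Ciesielski expansion of white noise and shift it at random.

\smallskip\noindent{\it Step 1: Truncation levels.}
Let $\eta_j=\sup\{K/T^{\bar\al}:\ep\in(0,1],\ L>2^{j-1}\}$. Then $\eta_j\to0$. Indeed, \eqref{nec} controls small $\ep$, while for $\ep\ge\ep_0$ the quantity $K$ is bounded and $T>\ep_02^{j-1}$. Choose $g_0=1$ and $g_j\le g_{j+1}\le g_j+1$ for $j\ge0$, so that
\[
g_j\to\infty,\qquad g_j^2\eta_j\to0 .
\]
Put $g_j=0$ for $j<0$.

\smallskip\noindent{\it Step 2: Construction.}
Let $U_0$ be uniform on $[0,1)$. Set $U_j=U_0$ for $j<0$, and $U_{j+1}=U_j+2^j\chi_j$ for $j\ge0$, where the $\chi_j$ are independent fair bits. Let $\mathcal P_j$ be the partition of $\R$ into left closed intervals with endpoints in $U_j+2^j\mathbb Z$. These partitions are nested. Their joint law is translation invariant, because for $j\ge0$ the variable $U_j$ is uniform on $[0,2^j)$ and determines all finer partitions.

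For $I\in\mathcal P_j$, let $H_I$ equal $2^{-j/2}$ on the left half of $I$, $-2^{-j/2}$ on the right half, and $0$ elsewhere. Given the partitions, let the $\xi_I$ be independent standard normal variables. Define
\[
\hat\xi_I=\xi_I\mathbf 1_{\{|\xi_I|\le g_j\}}\quad(I\in\mathcal P_j),\qquad Z_x=\sum_I\hat\xi_IH_I(x).
\]
The process $Z$ is stationary and constant on the intervals of $\mathcal P_{-1}$. It is bounded by $M=\sum_{j\ge0}(j+1)2^{-j/2}$, and its marginal law $\pi$ is symmetric. Take $\psi(z)=M+1+z$ on $[-M,M]$, extended continuously by constants. Then $S(x)=\int_0^xZ_y\dd y$.

Let $x-y=r>0$. At most two intervals $I\in\mathcal P_j$ have $\int_y^xH_I\neq0$, and for these
\begin{equation}\label{haar}
\Big|\int_y^xH_I\Big|\le\min(2^{j/2},r2^{-j/2})=\sqrt r\,2^{-|j-\log_2r|/2}.
\end{equation}
If $r\le2^J$ and $J\ge0$, then $g_j\le g_J+|j-\log_2r|$. Summing over $j$ gives, for every realization and an absolute constant $C$,
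\begin{equation}\label{holder}
|S(x)-S(y)|\le Cg_J\sqrt{|x-y|}\qquad\text{whenever }|x-y|\le2^J .
\end{equation}

\smallskip\noindent{\it Step 3: The invariance principle.}
Given the partitions, the $H_I$ form an orthonormal basis of $L^2(\R)$. So $B(x)=\sum_I\xi_I\int_0^xH_I$ has Brownian finite dimensional distributions. Let $\delta_j=\Ebf[\xi^2;|\xi|>g_j]$, with $\xi$ standard normal. Then $\delta_j\le1$ and $\delta_j\to0$ as $j\to\infty$. By \eqref{haar},
\[
\Ebf|S(x)-B(x)|^2\le2x\sum_{j\in\mathbb Z}\delta_j2^{-|j-\log_2x|}=o(x).
\]
By symmetry, $S(x)$ is the conditional expectation of $B(x)$ given the partitions and the $\hat\xi_I$. Jensen's inequality gives $\Ebf|S(x)-S(y)|^4\le3|x-y|^2$, which yields tightness. Thus Hypothesis~\ref{h:env}(ii) holds with $\sigma=1$.

\smallskip\noindent{\it Step 4: The ergodic rate.}
Let $\varphi$ be bounded and Lipschitz, and let $|x-y|=r\ge1$. Condition on the partitions and on the coefficients at levels with $2^j>r$. Then $Z_x$ and $Z_y$ are independent. The conditional mean of $\varphi(Z_x)$ is a nonrandom function of the part of $Z_x$ coming from those levels, with Lipschitz constant at most that of $\varphi$. That part has second moment at most $2/r$. Hence $|\operatorname{Cov}(\varphi(Z_x),\varphi(Z_y))|\lesssim1/r$.

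It follows that the integral of $\varphi(Z)$ over an interval of length $r$ has variance $\lesssim r\log(2+r)$. The Rademacher--Menshov dyadic decomposition then gives
\[
\Ebf\sup_{x\le2^k}\Big|\int_0^x\big(\varphi(Z_y)-\pi(\varphi)\big)\dd y\Big|^2\lesssim k^32^k .
\]
The Borel--Cantelli lemma yields Hypothesis~\ref{h:env}(i).

\smallskip\noindent{\it Step 5: Conclusion.}
Take $J=\lceil\log_2L\rceil$. By \eqref{holder}, Lemma~\ref{lem:max}(ii) applies to $S^\ep$ with $\mu(r)=Cg_J\sqrt{\ep r}$. Since $\al\ne1/2$, it gives $\|\Phi S^\ep\|_T\lesssim g_J\sqrt\ep\,T^{(1/2-\al)_+}$. By \eqref{basic},
\[
\|G_2^\ep\|_1^2\lesssim g_J^2K/T^{\bar\al}\le g_J^2\eta_J\longrightarrow0 .
\]
Also $S(x)=o(x)$ by \eqref{holder}, and $T\to\infty$ by \eqref{nec}, since $K\ge1$. Proposition~\ref{prop:poisson} completes the proof.
\end{proof}

\section{Quenched Analysis under Strong Approximation}\label{s:strong}

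Hypothesis~\ref{h:strong} is assumed in this section.

\subsection{The size of the quenched mean}
Let $W^\ep(t)=\sqrt\ep\,W(t/\ep)$ and $X^\ep=\Phi W^\ep$. Almost surely, for small $\ep$,
\begin{equation}\label{modulus}
|W^\ep(t)-W^\ep(t-r)|^2\lesssim r\log(eT/r)\log\log L,\qquad0<r\le t\le T .
\end{equation}
To see this, let $C_k$ be the supremum of $|W(x)-W(y)|/\sqrt{(x-y)\log(e2^k/(x-y))}$ over $0\le y<x\le2^k$. Its law does not depend on $k$. It is finite by L\'evy's modulus of continuity, so it has a Gaussian tail by Fernique's theorem. Thus $C_k^2=O(\log k)$ almost surely, and \eqref{modulus} follows on taking $k=\lceil\log_2L\rceil$.

For large $t$, define
\[
\omega(t)=\begin{cases}t^{1/2-\al}\sqrt{\log\log t},&\al<1/2,\\[2pt] \sqrt{2v(t)\log t},&\al\ge1/2 .\end{cases}
\]

\begin{lemma}[Gaussian term]\label{lem:gauss}
Suppose that $T\ge\ep^{-\ga}$ for some $\ga>0$ and all small $\ep$. Almost surely, $\|X^\ep\|_T\lesssim\omega(T)$. If $\al\ge1/2$, then almost surely, for every closed interval $I\subset[0,1]$ of positive length and both signs,
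\begin{equation}\label{extreme}
\max_{u\in I}\big(\pm X^\ep(Tu)\big)\sim\omega(T).
\end{equation}
\end{lemma}

\begin{proof}
For $\al<1/2$, insert \eqref{modulus} in Lemma~\ref{lem:max}(ii), bound $\ell(r)$ by a multiple of $r^{-1-\al}$, and substitute $r=Ts$. This gives $\|X^\ep\|_T\lesssim T^{1/2-\al}\sqrt{\log\log L}$, and $\log L\lesssim\log T$. For $\al\ge1/2$ the bound follows from \eqref{extreme}, which is proved in Appendix~\ref{app:gauss}.
\end{proof}

\begin{lemma}[Coupling error]\label{lem:error}
Almost surely, $\|\Phi S^\ep-\sigma\sqrt\ep X^\ep\|_T\lesssim\Lambda(\ep L^\theta)\log L$.
\end{lemma}

\begin{proof}
Put $y=S^\ep-\sigma\sqrt\ep\,W^\ep$ and $h=\ep L^\theta$. Hypothesis~\ref{h:strong} gives $\|y\|_T\lesssim h$. The function $S^\ep$ is Lipschitz, uniformly in $\ep$. With \eqref{modulus}, this shows that the increments of $y$ over a lag $r$ are $\lesssim(1+r)\log L$. Apply Lemma~\ref{lem:max}(ii) with $\mu(r)=C\min(h,1+r)\log L$, and note that
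\[
\int_0^\infty\min(h,1+r)\ell(r)\dd r\le\min(h,1)+\Lambda(h)\lesssim\Lambda(h).\qedhere
\]
\end{proof}

To express this error as a power of $\ep$, set
\[
\beta_\theta(\ga)=(1-\al)\ga+2\max\{x,(1-\al)x\},\qquad\text{where }x=1-\theta(1+\ga).
\]
If $T=\ep^{-\ga}$, then $\ep L^\theta=\ep^x$. Hence, uniformly in $\ga\ge0$,
\begin{equation}\label{power}
\frac na\Lambda(\ep L^\theta)\asymp\ep^{(\beta_\theta(\ga)-\beta)/2}.
\end{equation}

\subsection{The exact threshold: Supercritical Case $\beta>1$}
Let $\ga_*=(\beta-1)/\bar\al$, so that $K^{1/\bar\al}=\ep^{-\ga_*}$. For small $\ep$, let
\[
T_*=\begin{cases}(K\log\log K)^{1/\al},&\al<1/2,\\ K^2\log^4K,&\al=1/2,\\ (K\log K)^{1/(1-\al)},&\al>1/2 .\end{cases}
\]
In each case $K\omega(T_*)^2\asymp T_*^{1-\al}$. The positive results require the coupling to be accurate enough, in the sense that
\begin{equation}\label{cond}
\beta_\theta(\ga)>\beta\qquad\text{for all }\ga\ge\ga_* .
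\end{equation}
This holds if $2\theta<\min\{1-\al,1/(1+\ga_*)\}$. Indeed, for $\ga\ge\ga_*$ we then have
\[
\beta_\theta(\ga)\ge2-2\theta+(1-\al-2\theta)\ga_*>1+(1-\al)\ga_*\ge\beta .
\]
By Remark~\ref{rem:markov}, condition \eqref{cond} is therefore no restriction for finite chains.

\begin{theorem}[Exact threshold]\label{thm:exact}
Let $\beta>1$, and assume Hypotheses~\ref{h:env}, \ref{h:serv} and~\ref{h:strong}. Suppose that $T/T_*\to\tau\in[0,\infty]$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item If $\tau<\infty$, then $T$ is not admissible.
\item If $\tau=\infty$ and \eqref{cond} holds, then $\Pbf$-almost surely $G^\ep\Longrightarrow_{\PP_Z}V$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), suppose that $T$ is admissible and $\tau<\infty$. Theorem~\ref{thm:lower} gives $\ep^{-\ga_*}\le T\lesssim T_*$ for small $\ep$. Let $(\tilde Z,\tilde W)$ be an independent copy of $(Z,W)$. Then $B=(W-\tilde W)/\sqrt2$ is a standard Brownian motion. We shall contradict Lemma~\ref{lem:two}.

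\smallskip\noindent{\it Step 1: Part (i) for $\al<1/2$.}
Take $\ep_k=e^{-k^2}$ and $L_k=T(\ep_k)/\ep_k$. Then $\log L_k=(1+\ga_*)k^2+O(\log\log k)$, so $L_k\ge2L_{k-1}$ for large $k$. For such $k$, the events
\[
\big\{|B(L_k)-B(L_{k-1})|\ge\tfrac12\sqrt{L_k\log k}\big\}
\]
are independent and have probability $\gtrsim k^{-1/2}$. Almost surely, infinitely many of them occur. Since $\theta<1/2$, we get $\|S-\tilde S\|_{L_k}\gtrsim\sqrt{L_k\log k}$ infinitely often. At these values $\ep=\ep_k$, Lemma~\ref{lem:max}(i) and \eqref{basic} give
\[
\|G_2^\ep-\tilde G_2^\ep\|_1^2\gtrsim KT^{-\al}\log k\asymp(T_*/T)^\al\gtrsim1 .
\]

\smallskip\noindent{\it Step 2: Part (i) for $\al\ge1/2$.}
Choose $0<\ga<\ga_*$ with $\theta(1+\ga)<1/2$, and put $t=\ep^{-\ga}\le T$. On the shorter horizon $t$, the error in Lemma~\ref{lem:error} is $o(\sqrt\ep)$ for both environments. Lemma~\ref{lem:gauss}, applied to $B$, gives
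\[
\|\Phi(S^\ep-\tilde S^\ep)\|_t\gtrsim\sqrt\ep\,\omega(t)\asymp\sqrt\ep\,\omega(T_*).
\]
Therefore $\|G_2^\ep-\tilde G_2^\ep\|_1^2\gtrsim(T_*/T)^{1-\al}\gtrsim1$.

\smallskip\noindent{\it Step 3: The coupling error when $\tau>0$.}
Assume \eqref{cond}. The function $\beta_\theta$ is continuous, and for large $\ga$ it is affine with slope $(1-\al)(1-2\theta)>0$. So there is $c>0$ with $\beta_\theta(\ga)-\beta\ge2c(1+\ga)$ for all $\ga\ge\ga_*$. If $\tau>0$, then $T=\ep^{-\ga(\ep)}$ with $\ga(\ep)\ge\ga_*$ for small $\ep$. Lemma~\ref{lem:error} and \eqref{power} give, almost surely,
\begin{equation}\label{replace}
\Big\|G_2^\ep-\frac{\sigma\sqrt K}{\sqrt{\bar\psi\Lambda(T)}}X^\ep(T\,\cdot)\Big\|_1\lesssim L^{-c}\log L\longrightarrow0 .
\end{equation}

\smallskip\noindent{\it Step 4: Part (ii).}
The function $q(t)=\omega(t)^2t^{\al-1}$ is regularly varying with index $-\bar\al<0$, and $Kq(T_*)\asymp1$. By Potter's bounds, $Kq(T)\to0$ when $T/T_*\to\infty$. Now \eqref{replace} and Lemma~\ref{lem:gauss} give $\|G_2^\ep\|_1\to0$ almost surely, and Proposition~\ref{prop:poisson} applies.
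\end{proof}

\subsection{The limit at the threshold}
When $0<\tau<\infty$ there is no quenched FCLT. For $\al\ge1/2$ there is nevertheless a quenched limit theorem with nonrandom centering.

\begin{theorem}[Band limit]\label{thm:band}
Let $\beta>1$ and $1/2\le\al<1$. Assume Hypotheses~\ref{h:env}, \ref{h:serv}, \ref{h:strong} and condition \eqref{cond}. Suppose that $T/T_*\to\tau\in(0,\infty)$, and define $w>0$ by
\[
w^2=\frac{4\sigma^2}{\bar\psi\sqrt\tau}\quad\text{if }\al=\tfrac12,\qquad\quad w^2=\frac{2\sigma^2v(\infty)}{\bar\psi\,\tau^{1-\al}}\quad\text{if }\al>\tfrac12 .
\]
Then $\Pbf$-almost surely the closure of the graph of $G^\ep$ converges in $\PP_Z$-law, for the Hausdorff metric, to
\[
\big\{(u,y):0\le u\le1,\ |y-V(u)|\le w\big\}.
\]
In particular, $\sup_{[0,1]}G^\ep\Longrightarrow_{\PP_Z}w+\max_{[0,1]}V$. The annealed finite dimensional distributions of $G^\ep$ converge to those of $V$.
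\end{theorem}

\begin{proof}
We have $\log T\sim(\log K)/(1-\al)$ and $\Lambda(T)\sim T^{1-\al}/(1-\al)$. Substitution gives
\[
\frac{\sigma^2K\omega(T)^2}{\bar\psi\Lambda(T)}\longrightarrow w^2 .
\]
By \eqref{replace} and \eqref{extreme}, almost surely $\max_IG_2^\ep\to w$ and $\min_IG_2^\ep\to-w$ for every closed interval $I\subset[0,1]$ of positive length.

Fix such an environment, with $S(x)=o(x)$, and a sequence $\ep\to0$. By Proposition~\ref{prop:poisson} and Skorokhod's representation, we may assume that $G_1^\ep\to V$ uniformly. Then $\|G^\ep-V\|_1\le w+o(1)$, so the graph eventually lies in any neighborhood of the band. Conversely, let $|z|<w$. The continuous function $G_2^\ep$ eventually takes the value $z$ in each interval $I$. So every point $(u,V(u)+z)$ is a limit of points of the graphs. These points are dense in the compact band, and Hausdorff convergence follows.

For fixed $u$, we have $\Ebf[X^\ep(Tu)^2]\le v(T)=o(\omega(T)^2)$. Thus $G_2^\ep(u)\to0$ in probability, by \eqref{replace}. Dominated convergence gives $G_1^\ep\Longrightarrow_\PP V$, and the last assertion follows.
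\end{proof}

\begin{remark}
At this horizon, a capacity chosen from the law of $\max V$ underestimates the peak load by $(w+o(1))a$ servers, for almost every environment. The shortfall has the same order as the square-root safety margin itself.
\end{remark}

\subsection{Slowly mixing environments}
The exponent $\beta_\theta$ reflects a real obstruction. For $\ga>0$ put
\[
\beta_c(\ga)=\min\{1+\bar\al\ga,\ \beta_\theta(\ga)\}.
\]

\begin{theorem}[Polynomial horizons]\label{thm:trap}
Let $\beta,\ga>0$ and $T=\ep^{-\ga}$, and assume Hypothesis~\ref{h:serv}.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item Under Hypotheses~\ref{h:env} and~\ref{h:strong}, if $\beta<\beta_c(\ga)$ then $\Pbf$-almost surely $G^\ep\Longrightarrow_{\PP_Z}V$.
\item For each $\theta\in(0,1/2)$, there are a stationary reversible Markov chain $Z$ and a function $\psi$, depending only on $\theta$ and satisfying Hypotheses~\ref{h:env} and~\ref{h:strong}, for which $T$ is not admissible whenever $\beta>\beta_c(\ga)$.
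\end{enumerate}
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:gauss} and~\ref{lem:error}, \eqref{basic} and \eqref{power}, almost surely $\|G_2^\ep\|_1\le\ep^{(\beta_c(\ga)-\beta)/2+o(1)}$. With Proposition~\ref{prop:poisson}, this proves (i).

For (ii), let $(p_k)_{k\ge1}$ be the probability distribution proportional to $k^{-1-1/\theta}\log^{-2}(k+1)$. The chain lives on $\mathbb Z$. It jumps from $0$ to each of $\pm k$ at rate $p_k/2$, and from $\pm k$ back to $0$ at rate $1/k$. It is reversible for the law with $\pi(\pm k)=\pi(0)kp_k/2$, and we start it from $\pi$. Let $\psi(z)=2+\max(-1,\min(1,z))$, so that $\psi(Z)-\bar\psi=\operatorname{sign}Z$. The return time to $0$ has a finite moment of order $1/\theta$. Both hypotheses therefore hold, by Remark~\ref{rem:markov}.

If $\beta>1+\bar\al\ga$, apply Theorem~\ref{thm:lower}. Otherwise $\beta>\beta_\theta(\ga)$, and we choose $0<\theta'<\theta$ with $\beta>\beta_{\theta'}(\ga)$.

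A sojourn away from $0$ exceeds $x$ with probability at least $e^{-1}\sum_{k\ge x}p_k=x^{-1/\theta+o(1)}$. For a small $c>0$, the first $\lfloor cL\rfloor$ full cycles end before time $L$ with probability tending to $1$. Hence, with probability tending to $1$, some sojourn longer than $L^{\theta'}$ is completed within $[0,L]$. Take the first one. In the time units of the queue, let $t\le T$ be its end and $h\ge\ep L^{\theta'}$ its length.

Condition on $\tilde Z$, on the path of $|Z|$, and on the signs of all the other sojourns. The remaining sign is a fair coin, and
\[
\Phi(S^\ep-\tilde S^\ep)(t)=A\pm\Lambda(h),
\]
where $A$ is fixed by the conditioning. At least one of these two values has modulus at least $\Lambda(h)$. By \eqref{power}, with probability at least $1/2-o(1)$,
\[
\|G_2^\ep-\tilde G_2^\ep\|_1\ge\frac na\Lambda(\ep L^{\theta'})\asymp\ep^{(\beta_{\theta'}(\ga)-\beta)/2}\longrightarrow\infty .
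\]
Lemma~\ref{lem:two} shows that $T$ is not admissible.
\end{proof}

\begin{remark}
Part (ii) shows that \eqref{cond} cannot be weakened in Theorem~\ref{thm:exact}(ii), except possibly by allowing equality. It also shows that admissibility is not monotone in $T$. Take $\al=3/4$ and $\theta=1/3$, so that $\beta_\theta(\ga)=\max\{16-5\ga,\,4+\ga\}/12$. For the chain above with $\beta=13/12$, the quenched FCLT
\[
\text{fails for }\ga\le\tfrac13,\quad\text{holds for }\tfrac13<\ga<\tfrac35,\quad\text{fails for }\tfrac35<\ga<9,\quad\text{holds for }\ga>9 .
\]
Even for the subcritical value $\beta=3/4$, it fails for $7/5<\ga<5$.
\end{remark}

\section{Summary and Future Work}

For infinite mean service times, the restriction $\beta<1$ in the quenched theory of \cite{LHTY} comes from the bounded time interval. On $[0,\ep^{-\ga}]$, with constant coefficients and a finite Markov environment, the range becomes $\beta<1+\ga\min(\al,1-\al)$. No environment satisfying Hypothesis~\ref{h:env} allows a larger range, and slow mixing can make it smaller.

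Three questions are not settled here. At $\al=1/2$, the best threshold over all environments is located only between $K^2$ and $K^2\log^4K$. The equality case $\beta=\beta_\theta(\ga)$ in Theorem~\ref{thm:trap} is not treated. Finally, we have not allowed $\lambda$ or the service law to depend on time.

\appendix

\section{Proof of Proposition~\ref{prop:poisson}: The Poisson Term}\label{app:poisson}

\noindent{\it Step 1: Finite dimensional distributions.}
For $u\le u'$, the quenched covariance of $G_1^\ep(u)$ and $G_1^\ep(u')$ is
\[
\frac{T^{1-\al}}{\bar\psi\Lambda(T)}\int_0^uT^\al\bar F(T(u'-x))\,\psi(Z_{Lx})\dd x .
\]
By dominated convergence, $T^\al\bar F(T(u'-x))\to(u'-x)^{-\al}$ in $L^1[0,u]$. Since $\psi$ is bounded and $S(x)=o(x)$, the functions $\psi(Z_{L\,\cdot})$ converge to $\bar\psi$ weak-$*$ in $L^\infty[0,1]$. So the covariance tends to $(1-\al)\int_0^u(u'-x)^{-\al}\dd x$, which is that of $V$.

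A linear combination of values of $G_1^\ep$ is $a^{-1}$ times a compensated Poisson integral of a bounded function. That function is supported on a set of mean measure $O(a^2)$. The $k$-th cumulant is therefore $O(a^{2-k})$, which tends to $0$ for $k\ge3$.

\smallskip\noindent{\it Step 2: Tightness.}
The increment $N^\ep(t+r)-N^\ep(t)$ is a difference of two Poisson variables. The first counts jobs present at $t+r$ but not at $t$, and the second counts jobs present at $t$ but not at $t+r$. Both means are at most $n\Lambda(r)\sup\psi$, because $\int_0^\infty(\bar F(s)-\bar F(s+r))\dd s=\Lambda(r)$. For $r=Th$ this is $\lesssim a^2h^{1-\al}$.

Fix an integer $p>1/(1-\al)$, and let $J=\lceil a^{2/(1-\al)}\rceil$. A Poisson variable with mean $m$ has $2p$-th central moment $\lesssim1+m^p$. Hence
\[
\E_Z|G_1^\ep(u+h)-G_1^\ep(u)|^{2p}\lesssim h^{p(1-\al)}\qquad\text{for }h\ge1/J .
\]
The linear interpolation of $G_1^\ep$ on the grid of mesh $1/J$ satisfies the same bound for all $h$. It is tight in $C[0,1]$ by Kolmogorov's criterion.

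A grid cell lasts $T/J\lesssim n^{-1/(1-\al)}\le1/n$ units of queue time. The numbers of arrivals and of departures in it are thus Poisson with bounded means. These two numbers and their means bound the oscillation of $N^\ep-m^\ep$ on the cell. By a union bound, the probability that $G_1^\ep$ differs from its interpolation by more than $\eta$ is $\lesssim J(\eta a)^{-2p}\to0$. \qed

\section{Proof of Lemma~\ref{lem:gauss}: Gaussian Extremes for $\al\ge1/2$}\label{app:gauss}

We use Dudley's entropy bound, the Borell--TIS inequality and the Sudakov--Fernique inequality \cite[Theorems 1.3.3, 2.1.1 and 2.2.3]{AT}. For a single process the leading order below is of a classical kind. See \cite{Pick} for stationary processes, and \cite{BZ} for comparison with branching random walks. Here we need it simultaneously for the coupled family $X^\ep$. Note that $v$ and $\omega$ are slowly varying.

\smallskip\noindent{\it Step 1: Increments.}
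Let $X=\Phi W$. Each $X^\ep$ has the law of $X$, and $\Ebf X(t)^2=v(t)$. Moreover,
\[
\Ebf|X(t+h)-X(t)|^2=v(h)+\int_0^t\big(\bar F(r)-\bar F(r+h)\big)^2\dd r\le2\Lambda(h)\le2h .
\]
Since $\bar F(h)\Lambda(h)\asymp h^{1-2\al}=o(v(h))$ as $h\to\infty$, we also have
\begin{equation}\label{incr}
\Ebf|X(t+h)-X(t)|^2\ge2v(h)-2\bar F(h)\Lambda(h)=(2-o(1))v(h),\qquad t\ge h .
\end{equation}

\smallskip\noindent{\it Step 2: The expected maximum.}
We claim that, for every closed interval $I\subset[0,2]$ of positive length,
\begin{equation}\label{mean}
\Ebf\max_{TI}X\sim\omega(T)\qquad\text{as }T\to\infty .
\end{equation}
On a grid of mesh $\delta=1/\log T$, the expected maximum is at most $(1+o(1))\omega(T)$. The oscillation in one cell has mean $O(\sqrt\delta)$ by Dudley's bound, and Gaussian concentration with variance $O(\delta)$. The largest oscillation thus has mean $O(\sqrt{\delta\log T})=O(1)$. This proves the upper bound.

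For the lower bound, fix $\eta\in(0,1)$ and use only points in the right half of $TI$. Then \eqref{incr} applies to every pair of them. If $\al>1/2$, take points with a large fixed spacing. Their increments have variance at least $2(1-\eta)v(\infty)$. Comparison with independent normal variables gives $\Ebf\max_{TI}X\ge(\sqrt{1-\eta}-o(1))\omega(T)$.

If $\al=1/2$, fix a large integer $b$, and let $k$ be maximal with $(2b)^{k+1}\le T|I|/2$. With $t_0$ the midpoint of $TI$, use the points
\[
t_0+\sum_{j=1}^kd_j(2b)^j,\qquad d_j\in\{0,\dots,b-1\}.
\]
If $j$ is the highest index at which two digit strings differ, the points are at least $(2b)^j/2\ge b^j$ apart. By \eqref{incr}, their increment has variance at least $2js^2$, where $s^2=(1-\eta)\log b$. This is exactly the increment variance of
\[
Y(d)=s\sum_{j=1}^k\zeta_j(d_j,\dots,d_k),
\]
where all the $\zeta$'s are independent standard normal variables. Choosing $d_k,d_{k-1},\dots$ greedily gives $\Ebf\max Y\ge(1-\eta)ks\sqrt{2\log b}$ for large $b$. We have $k\sim\log T/\log(2b)$ and $\omega(T)\sim\sqrt2\log T$. The Sudakov--Fernique inequality therefore yields
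\[
\liminf_{T\to\infty}\frac{\Ebf\max_{TI}X}{\omega(T)}\ge(1-\eta)^{3/2}\frac{\log b}{\log(2b)} .
\]
Letting $b\to\infty$ and $\eta\to0$ proves \eqref{mean}.

\smallskip\noindent{\it Step 3: Changing $\ep$ slightly.}
Fix $\eta\in(0,1)$ and put $\rho=1+\eta$. Below, $C$ does not depend on $\eta$. Consider the continuous Gaussian field
\[
\Xi(\ep,x)=X^\ep(\ep x)=\sqrt\ep\int_0^x\bar F(\ep(x-y))\dd W(y)
\]
on the block $\mathcal B_{ij}=[\rho^{-i-1},\rho^{-i}]\times[0,\rho^{i+j+1}]$, where $i,j\ge0$. Since $r\ell(r)\lesssim\bar F(r)$, the derivative of the kernel $\sqrt\ep\,\bar F(\ep z)$ with respect to $\log\ep$ is at most $C$ times the kernel in modulus. With Step 1, this gives on $\mathcal B_{ij}$
\[
\big(\Ebf|\Xi(\ep,x)-\Xi(\ep',x')|^2\big)^{1/2}\le C\sqrt{v(\rho^j)}\,|\log(\ep/\ep')|+\sqrt{2\rho^{-i}|x-x'|}.
\]
So $\Delta(\ep,x)=\Xi(\ep,x)-\Xi(\rho^{-i},x)$ has standard deviation at most $s_j=C\eta\sqrt{v(\rho^j)}$. For $0<r\le1$, the block is covered by $C\eta^{-2}r^{-3}\rho^j$ balls of radius $rs_j$ in the canonical metric of $\Delta$. Dudley's bound and the Borell--TIS inequality give, for $j\ge j_0(\eta)$ and all $i$,
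\begin{equation}\label{osc}
\Pbf\Big(\sup_{\mathcal B_{ij}}|\Delta|>C\eta\,\omega(\rho^j)\Big)\le\rho^{-j}.
\end{equation}

\smallskip\noindent{\it Step 4: Conclusion.}
Fix $I\subset[0,1]$, and let $I'$ be either the middle third of $I$ or $[0,2]$. By \eqref{mean} and the Borell--TIS inequality, for large $j$, all $i$ and both signs,
\begin{equation}\label{conc}
\Pbf\Big(\Big|\max_{\rho^jI'}\big(\pm X^{\rho^{-i}}\big)-\omega(\rho^j)\Big|>2\eta\,\omega(\rho^j)\Big)\le2\rho^{-\eta^2j}.
\end{equation}
The bounds \eqref{osc} and \eqref{conc} are summable over the pairs with $0\le i\le j/\ga$. Almost surely, only finitely many of these events occur.

Given $\ep$, choose $i$ and $j$ with $\rho^{-i-1}<\ep\le\rho^{-i}$ and $\rho^{j-1}<T\le\rho^j$. For small $\ep$, the assumption $T\ge\ep^{-\ga}$ gives $i\le j/\ga$, and $j\to\infty$ as $\ep\to0$. By \eqref{osc}, the maximum of $\pm X^\ep$ over $TI$ is eventually within $C\eta\,\omega(\rho^j)$ of the maximum of $\pm X^{\rho^{-i}}$ over $(\rho^{-i}T/\ep)I$. The dilation factor $\rho^{-i}T/\ep$ lies in $[\rho^{j-1},\rho^{j+1}]$. For small $\eta$, this interval is therefore nested between the two intervals $\rho^jI'$. By \eqref{conc},
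\[
\limsup_{\ep\to0}\Big|\frac{\max_{TI}(\pm X^\ep)}{\omega(T)}-1\Big|\le C\eta .
\]
Letting $\eta\to0$ along a sequence proves \eqref{extreme} for all intervals with rational endpoints. The general case follows by inclusion. \qed

\end{document}
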